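# An Eyring–Kramers Law for Optimal Exit Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The drift of a diffusion with small noise is controlled so as to keep the process in a bounded region. Fleming and Tsai expressed the exponential order of the minimum exit probability through a differential game. We determine the prefactor. We assume that the convex hull of the available drifts is a smooth, positively curved body around the origin, and that the infinite-horizon game value has a nondegenerate maximum. The optimal exit rate is then asymptotic to $C\varepsilon^{-1}e^{-\Lambda/\varepsilon}$ in every dimension. The constant $C$ is the value of an ergodic control problem times a geometric mean of transport coefficients. We also find the exit distribution under controls which maximize the mean exit time. For drifts $f(x)+y$ with $|y|\le1$, $f$ smooth and $\sup|f|<1/2$, the hypotheses hold for a generic smooth region. Finally, whenever the origin is interior to the convex hull of the drifts, the game value is constant beyond a finite horizon. For such systems this answers a question of Fleming and Tsai.

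## 1. Introduction

Consider a process in $\mathbb R^n$ governed by

$$d\xi=b[\xi(t),y(t)]\,dt+\varepsilon^{1/2}dw,\qquad \xi(0)=x\in D. \tag{1.1}$$

Here $w$ is a Brownian motion, $D$ is a bounded region, and $y$ is a nonanticipative control with values in a compact set $Y$. With $\tau$ the exit time from $D$, put

$$q^\varepsilon(x,T)=\min_y P(\tau\le T),\qquad u^\varepsilon(x)=\max_y \mathbb E\tau .$$

Fleming and Tsai [FT] proved that $-\varepsilon\log q^\varepsilon(x,T)$ tends to the lower value $I(x,T)$ of a differential game. They ended by introducing $I^*(x)=\lim_{T\to\infty}I(x,T)$ and asking whether this limit is reached at a finite $T$.

Their theorem was reproved with viscosity solutions in [FS] and extended to degenerate noise in [DK]. Related escape criteria are treated in [DM], [BD], [CF], and optimal stabilization in [FW]. These results are logarithmic. For $b=y$, $|y|\le1$, Hamel, Rossi and Russ [HRR] located the maximum of the optimal principal eigenfunction and found its boundary profile. A variational formula for the optimal exit rate at fixed $\varepsilon$ is given in [AB].

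For uncontrolled diffusions the prefactors are known in many cases; see [FJ] for finite horizons, and [BEGK], [N], [LMN] for formulas of Eyring–Kramers type. We know of no such formula for the optimal exit rate, apart from problems which reduce to one dimension. Our purpose is to prove one.

We suppose that the controller can move the state in every direction (assumption (A1) of §2). Then the question of [FT] has a positive answer (Theorem 5.1). For the sharp formulas we add two assumptions. The convexified drift sets are smooth and positively curved (A2), and $I^*$ has a nondegenerate maximum $\Lambda$ at a single point $x_0$ (B).

Under (B), finitely many optimal paths of the game lead from $x_0$ to points $x_1,\dots,x_k\in\partial D$. Near $x_0$ one has $I^*=\min_jW_j$ with $W_j$ smooth, and the gradients $p_j=\nabla W_j(x_0)$ balance:

$$\sum_j\alpha_jp_j=0,\qquad \alpha_j>0,\qquad \sum_j\alpha_j=1. \tag{1.2}$$

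Let $T_j$ be the duration of the $j$th path, $A_j$ its transport coefficient (2.4), and $\Gamma$ the value of the ergodic control problem (3.2). Put

$$\lambda_\varepsilon=\frac{\Gamma}{\varepsilon}\,\prod_{j=1}^kA_j(x_0)^{\alpha_j}\;e^{-\Lambda/\varepsilon},\qquad T^*=\max_jT_j . \tag{1.3}$$

Theorems 5.3 and 5.4 state that, under (A1), (A2) and (B),

$$u^\varepsilon(x)\sim\lambda_\varepsilon^{-1},\qquad q^\varepsilon(x_0,T^\varepsilon)\sim1-e^{-\lambda_\varepsilon T^\varepsilon}\quad\text{whenever }T^\varepsilon\to\infty .$$

Moreover, under any controls with $\mathbb E\tau\sim\lambda_\varepsilon^{-1}$, exit occurs near $x_j$ with limiting probability $\alpha_j$. Thus the curvature of $\partial D$, which weights the exit points of an uncontrolled process, has no effect on these probabilities. Under one further condition (C) we obtain, for each fixed horizon,

$$q^\varepsilon(x_0,T)/\lambda_\varepsilon\to(T-T^*)^+ .$$

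For $b=f(x)+y$, with $|y|\le1$, $f$ smooth and $\sup|f|<1/2$, all the hypotheses hold for generic $D$ (Theorem 5.5).

A heuristic argument explains (1.3). The function $A_je^{-W_j/\varepsilon}$ approximates the probability of leaving by the $j$th path when the controller defends against that path alone. Near $x_0$ no drift is the best defence against two paths at once. The sum of these functions therefore grows along the process, and its growth rate is the exit rate. In the variable $z=(x-x_0)/\varepsilon$, minimizing this growth is an ergodic control problem with cost

$$\sum_jA_j(x_0)\,e^{-p_j\cdot z}\big(\tfrac12|p_j|^2-b\cdot p_j\big).$$

A translation in $z$ replaces every $A_j(x_0)$ by the geometric mean in (1.3).

Two difficulties stand in the way of a proof. The sum is only a subsolution, and it is not accurate on the ridges where two of the $W_j$ agree. Also, when $k\le n$ the cost does not confine $z$ in the directions orthogonal to all the $p_j$. Lemma 3.4 deals with both.

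In §2 we give logarithmic barriers, and barriers along a single path. The ergodic problem is studied in §3. In §4 these pieces are joined into global barriers, from which the theorems are deduced in §5.

## 2. Preliminary Results

The region $D$ is bounded, open and connected, with $C^\infty$ boundary. The function $b$ is of class $C^1$ and Lipschitz in $x$, and $|b|\le\bar b$. Let $K(x)$ be the convex hull of $b(x,Y)$, and

$$h(x,p)=\max_{\beta\in K(x)}\beta\cdot p,\qquad H(x,p)=h(x,p)-\tfrac12|p|^2 .$$

We use the following assumptions.

**(A1)** There is $c>0$ such that $h(x,p)\ge c|p|$ for all $x,p$.

**(A2)** For $p\ne0$, $h$ is $C^\infty$ and $h_{pp}$ has rank $n-1$.

Assumption (A1) is in force throughout. Put

$$\mathcal L_\beta=\tfrac\varepsilon2\Delta+\beta\cdot\nabla,\qquad \mathcal Lv=\min_{\beta\in K(x)}\mathcal L_\beta v .$$

Then $q^\varepsilon$ is a classical solution of $q_T=\mathcal Lq$, equal to $1$ on $\partial D$ and to $0$ at $T=0$ [FT, §2]. For a constant $\lambda$ and a smooth function $\omega$,

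$$\min_y\mathbb E\,[\omega(\xi(\tau))-\lambda\tau] \tag{2.1}$$

is the classical solution of $\mathcal Lv=\lambda$ with boundary values $\omega$ [FR, Chap. VI], [GT].

For nonsmooth functions, differential inequalities are meant in the viscosity sense [CIL]. Maxima of subsolutions are subsolutions, and minima of supersolutions are supersolutions. Sums of smooth subsolutions are also subsolutions, since $\mathcal L$ is superadditive. Assertions are made for small $\varepsilon$, after all other parameters are fixed. The letter $C$ denotes constants independent of $\varepsilon$.

If $v=e^{-U/\varepsilon}$, then

$$\varepsilon(\mathcal L_\beta v-v_T)=v\,[\,h(x,\nabla U)-\beta\cdot\nabla U-\mathcal HU\,],\qquad \mathcal HU=H(x,\nabla U)+\tfrac\varepsilon2\Delta U-U_T. \tag{2.2}$$

In particular $\varepsilon(\mathcal Lv-v_T)=-v\,\mathcal HU$.

Let $F(x,p)=|p|^2/(2h(x,p))$ and $F(x,0)=0$, so that $H=h(1-F)$. The function $F$ is locally Lipschitz and positively homogeneous of degree one in $p$, but need not be convex. It satisfies $|p|/2\bar b\le F\le|p|/2c$. Perron's method, between $2c\operatorname{dist}(\cdot,\partial D)$ and $2\bar b\operatorname{dist}(\cdot,\partial D)$, gives a Lipschitz viscosity solution $d$ of

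$$F(x,\nabla d)=1\ \text{ in }D,\qquad d=0\ \text{ on }\partial D. \tag{2.3}$$

Theorem 5.1 will show that $d=I^*$. Set $d=0$ outside $D$. Let $x_0$ be a maximum point of $d$, let $\Lambda=d(x_0)$, and put

$$\hat d(x)=\sup_\phi\min_t d(\phi(t)),$$

where $\phi$ runs over the polygonal paths from $x$ to $x_0$. Then $0<\hat d\le d$ in $D$.

**Lemma 2.1.** *Let $\delta,r_0>0$.*

*(a) There are a Lipschitz function $\check W$ and $\delta_1>0$, independent of $\varepsilon$, such that $d<\check W\le d+\delta$ on $\bar D$. For test functions touching $\check W$ from below, $\mathcal H\check W\le-\delta_1$ and $|\nabla\check W|\ge2c$.*

*(b) $q^\varepsilon(x,T)\le\exp\{CT-(d(x)-\delta)/\varepsilon\}$.*

*(c) There is a Lipschitz function $\hat W$, independent of $\varepsilon$, such that $\hat d-\delta\le\hat W\le d-\delta/2$ on $\bar D$, and $\mathcal Le^{-\hat W/\varepsilon}\le0$ for $|x-x_0|\ge r_0$.*

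*Proof.* Take $\kappa\ll\delta'\ll\delta$.

(a) For this part, continue $d$ outside $D$ by $-3\bar b\operatorname{dist}(\cdot,D)$. The result has no subgradient on $\partial D$, so it satisfies $F\ge1$ near $\bar D$. Its inf-convolution

$$d_\kappa(x)=\min_{x'}\{d(x')+|x-x'|^2/2\kappa\}$$

is semiconcave and within $C\kappa$ of $d$. The subgradients of $d_\kappa$ satisfy $F\ge1-C\kappa$. Let $\check W=(1+\delta')d_\kappa+\delta/2$. Its subgradients satisfy $F\ge1+\delta'/2$, and hence $|p|\ge2c$ and $H\le-c^2\delta'$. Semiconcavity bounds the Laplacians of the test functions from above, which gives (a).

(b) Continued by $0$, the function $d$ satisfies $F\le1$ in $\mathbb R^n$. Let $d^\kappa$ be its sup-convolution, and $W=(1-\delta')d^\kappa-\delta/2$. Then $W$ is semiconvex, $W\ge d-\delta$, $W<0$ on $\partial D$, and $H\ge0$ on the supergradients of $W$. Hence $e^{CT-W/\varepsilon}$ is a supersolution which dominates the data of $q^\varepsilon$.

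(c) We first show that $\hat d$ satisfies $F\le1$. By homogeneity, $g(d)$ does so for every nondecreasing $1$-Lipschitz function $g$. For small $\iota$, take $g(t)=\min\{(t-\iota^2)^+,\iota-\iota^2\}$. Let $D_i$ be the component of $\{d>i\iota\}$ which contains $x_0$, and consider

$$\sum_{i\ge0}1_{D_i}\,g(d-i\iota).$$

Near any point at most one term is nonconstant, and that term equals $g(d-i\iota)$ there. So the sum satisfies $F\le1$. It tends uniformly to $\hat d$ as $\iota\to0$, and the claim follows.

Next we remove the critical points. With paths parametrized by arc length, put

$$f_a(x)=\sup_\phi\min_t\,[d(\phi(t))-at],\qquad 0<a<1 .$$

Prefixing a segment to a path shows that $f_a$ is $(2\bar b+a)$-Lipschitz. Hence $f_a\to\hat d$ locally uniformly as $a\to0$. Deleting an initial arc shows that

$$\max_{|x'-x|\le t}f_a(x')\ge f_a(x)+at\qquad\text{for }t<|x-x_0| .$$

So every supergradient of $f_a$ at a point other than $x_0$ has length at least $a$.

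A supergradient $p$ of the sup-convolution $f_a^\kappa$ at $x$ equals $(x'-x)/\kappa$, where $x'$ is a maximizing point. Moreover $|x'-x|\le C\kappa$, and $p$ is a supergradient of $f_a$ at $x'$. Thus $|p|\ge a$ if $|x-x_0|\ge r_0$ and $\kappa$ is small.

Now let $a\to0$ with $\kappa$ fixed. Limits of maximizing points are maximizing points for $\hat d$. By compactness, $F(x,p)\le1+C\kappa$ for all $x\in\bar D$ once $a$ is small. Put $\hat W=(1-\delta')f_a^\kappa-3\delta/4$. This function is semiconvex, and $H\ge ca\delta'/4$ on its supergradients for $|x-x_0|\ge r_0$. This gives (c). ∎

The next lemma converts a stationary subsolution into a bound for finite horizons.

**Lemma 2.2.** *Let $v$ be continuous on $\bar D$, with $0<v\le1$. Suppose that in $D$*

$$\mathcal Lv\ge0,\qquad \varepsilon v^{-1}\mathcal Lv+\tfrac12\varepsilon^2|\nabla\log v|^2\ge a>0 .$$

*Then $q^\varepsilon(\cdot,T)\ge v-e^{-\vartheta(1-\vartheta)aT/\varepsilon}\,v^{1-\vartheta}$ for $0<\vartheta<1$.*

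*Proof.* Write the right side as $f=v-\mu v^{1-\vartheta}$. It is at most $1$, and it is nonpositive at $T=0$. Where $f>0$ we have $\mu v^{-\vartheta}<1$, so that $f_v\ge\vartheta\ge\vartheta(1-\vartheta)\mu v^{-\vartheta}$. Also $f_{vv}=\vartheta(1-\vartheta)\mu v^{-1-\vartheta}$. Therefore

$$\varepsilon\mathcal Lf=\varepsilon f_v\mathcal Lv+\tfrac12\varepsilon^2f_{vv}|\nabla v|^2\ge\vartheta(1-\vartheta)a\mu v^{1-\vartheta}=\varepsilon f_T .$$

Thus $f^+$ is a subsolution, and the lemma follows by comparison. ∎

From here through §4, assume (A2) as well. A *regular characteristic* from $\bar x\in D$ consists of a curve $\gamma$ and a $C^\infty$ function $W$ defined near $\gamma$, with these properties:

- $F(x,\nabla W)=1$, and $W=0$ on $\partial D$;
- $\gamma$ is the trajectory of $Z(x)=H_p(x,\nabla W(x))$ from $\bar x$ up to its first point on $\partial D$, which it reaches in finite time.

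If moreover $d=W$ near $\gamma$ in $\bar D$, we call $\bar x$ *strongly regular*, following [F].

Since $Z\cdot\nabla W=-\frac12|\nabla W|^2\le-2c^2$, the field $Z$ is transversal to $\partial D$. On a compact neighborhood $G$ of $\gamma$ in $\bar D$, the trajectory $X_t$ from $x$ therefore reaches $\partial D$ at a time $S(x)$ and a point $\pi(x)$ which are smooth in $x$. Put

$$A(x)=\exp\Big(-\tfrac12\int_0^{S(x)}\Delta W(X_t)\,dt\Big). \tag{2.4}$$

Then $Z\cdot\nabla S=-1$ and $Z\cdot\nabla\log A=\frac12\Delta W$. For small $r_1>0$ let

$$\chi=e^{S}\Big\{\big[(|\pi-\pi(\bar x)|^2-r_1^2)^+\big]^4+\big[(S-S(\bar x)-r_1)^+\big]^4\Big\}.$$

The set $\{\chi=0\}$ is a neighborhood of $\gamma$ which shrinks to $\gamma$ as $r_1\to0$. On $G$,

$$Z\cdot\nabla\chi\le-\chi,\qquad|\nabla\chi|^2\le C\chi,\qquad|\Delta\chi|\le C\chi^{1/2}. \tag{2.5}$$

**Lemma 2.3.** *Let $\eta>0$, and let $\omega$ be a smooth positive function on $\mathbb R$ whose derivative has compact support. Put*

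$$\Psi^\pm=\omega(T-S)\,A\,\exp\{\pm\eta S-(W\mp\kappa\chi)/\varepsilon\}.$$

*If $\kappa>0$ is small, then $\pm(\Psi^\pm_T-\mathcal L\Psi^\pm)\ge\frac\eta2\Psi^\pm$ on $G$.*

*Proof.* Let $U^\pm=-\varepsilon\log\Psi^\pm$, and expand $H$ about $\nabla W$. The operator $Z\cdot\nabla-\partial_T$ annihilates $\omega(T-S)$, and the term in $A$ cancels $\frac\varepsilon2\Delta W$. Hence

$$\pm\mathcal HU^\pm\ge\kappa\chi+\varepsilon\eta-C(\kappa^2|\nabla\chi|^2+\varepsilon\kappa|\Delta\chi|+\varepsilon^2).$$

By (2.5) this is at least $\varepsilon\eta/2$. Now use (2.2). ∎

We can now state the nondegeneracy assumption.

**(B)** The maximum point $x_0$ of $d$ is unique. There are regular characteristics $(\gamma_j,W_j)$, $j=1,\dots,k$, from $x_0$ such that:

1. $W_j(x_0)=\Lambda$, and $d=\min_jW_j$ near $x_0$. Near every other point of $\gamma_j$, $d=W_j$ in $\bar D$.
2. The vectors $p_j=\nabla W_j(x_0)$ are affinely independent and satisfy (1.2).
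3. For some $c_1\in(0,\frac12]$ and all probability vectors $(w_j)$, we have $F(x_0,\sum w_jp_j)\le1-c_1(1-\max_jw_j)$.

Objects attached to $\gamma_j$ carry the index $j$, and we put $T_j=S_j(x_0)$ and $x_j=\pi_j(x_0)$.

If $\{F(x_0,\cdot)\le1\}$ is strictly convex, part 3 is automatic. Indeed, $1-F(x_0,\sum w_jp_j)$ is then concave on the simplex and vanishes only at the vertices.

The last condition is needed only for fixed horizons.

**(C)** $|b(x,y)-Z_j(x)|\le|\nabla W_j(x)|$ for all $y\in Y$ and all $x$ near $\gamma_j$.

In the game of [FT], this says that the minimizing player can follow these characteristics, without extra cost, whatever the controller does.

## 3. An Ergodic Control Problem

In this section and the next we assume (B). Let $E$ be the span of the $p_j$, and $K_0=K(x_0)$. Put $\mathcal G_\beta=\frac12\Delta+\beta\cdot\nabla$ and $\mathcal GV=\min_{\beta\in K_0}\mathcal G_\beta V$. Define

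$$\psi(z)=\sum_je^{-p_j\cdot z},\qquad r(z,\beta)=\mathcal G_\beta\psi=\sum_je^{-p_j\cdot z}\,[h(x_0,p_j)-\beta\cdot p_j]. \tag{3.1}$$

Call a probability measure $\mu$ on $E\times K_0$ *admissible* if

$$\int\beta\,d\mu=0,\qquad\int\mathcal G_\beta\varphi\,d\mu=0\quad\text{for all }\varphi\in C_c^\infty(E).$$

This is the usual description of ergodic control by occupation measures [ABG], with the added requirement that the mean drift vanish also in the directions orthogonal to $E$. Put

$$\Gamma=\inf\Big\{\int r\,d\mu:\ \mu\text{ admissible}\Big\}. \tag{3.2}$$

By a cutoff argument, the condition on $\varphi$ extends to $C^2$ functions with bounded first and second derivatives.

The $p_j$ point in different directions, so by (A2) no $\beta$ makes two of the brackets in (3.1) vanish. If $\psi_{(2)}$ denotes the second largest term of $\psi$, it follows that

$$\psi_{(2)}(z)\le C\,r(z,\beta)\qquad\text{for all }\beta\in K_0. \tag{3.3}$$

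Thus finite cost limits the time spent near the ridges.

To obtain supersolutions we replace the sum by a power mean. Let $U_0$ be independent of $T$, and let

$$e^{-U/\varepsilon}=\Big(\sum_{j=0}^ke^{-\theta U_j/\varepsilon}\Big)^{1/\theta}.$$

Put $w_j=e^{\theta(U-U_j)/\varepsilon}$, $P_j=\nabla U_j$ and $\bar P=\sum_{j\ge0}w_jP_j=\nabla U$. Differentiation gives

$$\mathcal HU=\sum_{j\ge1}w_j\mathcal HU_j+\tfrac\varepsilon2w_0\Delta U_0+Q, \tag{3.4}$$

$$Q=H(x,\bar P)-\sum_{j\ge1}w_jH(x,P_j)-\tfrac\theta2\sum_{j\ge0}w_j|P_j-\bar P|^2 .$$

**Lemma 3.1.** *For each small $\sigma>0$ there are $\theta\in(0,1)$ and $\delta_0\in(0,\sigma/4)$ such that $Q\ge\delta_0w_0$ whenever*

$$|x-x_0|\le\delta_0,\qquad|P_j-p_j|\le\delta_0\ \ (j\ge1),\qquad|P_0|\le\sigma,\qquad|\bar P|\ge\sigma/8 .$$

*Proof.* Let $\nu=1-\max_{j\ge1}w_j$, so that $\nu\ge w_0$. Let $\bar p=w_0P_0+\sum_{j\ge1}w_jp_j$. By part 3 of (B) and homogeneity,

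$$F(x_0,\bar p)\le1-w_0-c_1(\nu-w_0)+C\sigma w_0\le1-c_1\nu .$$

For small $\delta_0$ we have $|\bar p|\ge\sigma/16$. Hence $H(x_0,\bar p)\ge cc_1\sigma\nu/16$.

The expression $H(x,\bar P)-\sum_{j\ge1}w_jH(x,P_j)$ vanishes when $\nu=0$, is smooth for small $\nu$, and is continuous everywhere. It therefore differs from $H(x_0,\bar p)$ by at most $o(1)\nu$ as $\delta_0\to0$. The last sum in $Q$ is at most $C\nu$. It remains to take $\theta$ and $\delta_0$ small. ∎

We fix such $\sigma,\theta,\delta_0$, with $\sigma$ so small that also

$$\max_j(-p_j\cdot z)\ge\sigma|z|\ \text{ on }E,\qquad W_j<W_0:=\Lambda-\sigma|x-x_0|\ \text{ on }\gamma_j\setminus\{x_0\}. \tag{3.5}$$

For $s=0,1,2,\dots$ define on $\mathbb R^n$

$$g_s(z)=\sigma\big[(1+|z|^2)^{1/2}-s\big],\qquad\Phi_s=\Big(e^{\theta g_s}+\sum_je^{-\theta p_j\cdot z}\Big)^{1/\theta}.$$

The added term acts as a fictitious exit at distance $s$, and supplies the missing confinement. Let $\Sigma_s=\{z\in E^\perp:|z|\le s\}$ and $\Omega_s=\{z:\operatorname{dist}(z,\Sigma_s)\le R\}$.

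**Lemma 3.2.** *There are $R$ and $C$, independent of $s$, such that $\Phi_s\le C$ on $\Omega_{s+1}$, while outside $\Omega_s$*

$$|\nabla\log\Phi_s|\ge\sigma/4,\qquad|\Delta g_s|\le2\delta_0,\qquad\mathcal G\Phi_s\le0 .$$

*Proof.* The function $\log\Phi_s$ is convex. It is Lipschitz, and bounded above on $\Sigma_s$, uniformly in $s$. By (3.5) it is at least $\frac\sigma2\operatorname{dist}(z,\Sigma_s)$. These facts give the gradient bound for large $R$, and then the bound on $\Omega_{s+1}$. Also $|\Delta g_s|\le n\sigma/|z|$. The last inequality follows from Lemma 3.1 and (3.4), with $\varepsilon=1$ and $x$ frozen at $x_0$. ∎

**Lemma 3.3.** *We have $0<\Gamma<\infty$. For each $\eta\in(0,\frac12)$ there are $\varphi\in C_c^\infty(E)$ and $\ell\in\mathbb R^n$ such that on $E\times K_0$*

$$(1-\eta)r+\tfrac\eta8\psi^{1/2}|\nabla\log\psi|^2+\mathcal G_\beta\varphi+\ell\cdot\beta\ge(1-2\eta)\Gamma. \tag{3.6}$$

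*Proof.* Let $\beta(z)$ be a Borel minimizer of $\beta\cdot\nabla\Phi_0$. Outside $\Omega_0$ we have $\mathcal G_\beta\log\Phi_0\le-\sigma^2/32$. So the diffusion with this drift has an invariant probability measure on $\mathbb R^n$. Since $\Phi_0-\psi\ge0$ and $\mathcal G_\beta(\Phi_0-\psi)\le C-r$, the cost $r$ is integrable for this measure. The joint law of $\beta(z)$ and the projection of $z$ on $E$ is admissible. Hence $\Gamma<\infty$.

For admissible $\mu$, put $J=\int r\psi^{-1}d\mu$. Testing with $\log\psi$ gives $J=\frac12\int|\nabla\log\psi|^2d\mu$. By (3.1), $r/\psi\ge2c^2-\bar b|\nabla\log\psi|$. Therefore $J\ge2c^2-\bar b(2J)^{1/2}$, which bounds $J$ away from zero. Since $\psi\ge1$, we get $\Gamma>0$.

By convexity and (3.5), $|\nabla\log\psi|$ is bounded below for large $z\in E$. So the second term of (3.6) tends to infinity with $|z|$. Integrate the left side of (3.6) against a probability measure $\mu$ for which the integral is finite. The result is affine in $(\varphi,\ell)$. As a function of $\mu$ it is affine, with weakly compact sublevel sets. Under these conditions the minimax theorem [AE, Chap. 6, §2] allows $\inf_\mu$ and $\sup_{\varphi,\ell}$ to be exchanged.

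The supremum is infinite unless $\mu$ is admissible, so the common value is at least $(1-\eta)\Gamma$. Choosing $(\varphi,\ell)$ nearly optimal and $\mu$ a point mass gives (3.6). ∎

The next lemma shows that neither the power mean nor the fictitious exit raises the constant.

**Lemma 3.4.** *For each $\eta>0$ there are $s$, an open ball $O\supset\Omega_s$, and $V\in C^2(\bar O)$ such that*

$$\mathcal GV\le(1+\eta)\Gamma\ \text{ in }O,\qquad V=\Phi_s\ \text{ on }\partial O,\qquad V\le0\ \text{ on }\Omega_s .$$

*Proof.* We use the following compactness property. Suppose that $\mathcal GV=\Gamma'\ge0$ and $V\le M$ in a ball, where $\Gamma'$ is a constant, and that $V$ vanishes somewhere in a smaller concentric ball. Then $\Gamma'$ and the $C^{2,1/2}$ norm of $V$ on the smaller ball are bounded in terms of $M$ and the radii. Indeed, Itô's formula bounds $\Gamma'$. The Harnack inequality for $M-V$, followed by interior estimates [GT], bounds $V$.

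*Step 1.* Given $s\ge1$ and a large ball $O$ centered at $0$, solve $\mathcal GV=\Gamma_s$ in $O$ with $V=\Phi_s$ on $\partial O$. Formula (2.1) shows that the constant $\Gamma_s>0$ can be chosen so that $\max_{\Omega_s}V=0$. By comparison outside $\Omega_s$, we have $V\le\Phi_s$. Hence $|V|\le C(s)$ on $\Omega_s$ for all large $O$.

Fix $O$ so large that $\Phi_s\ge sC(s)$ on $\partial O$, and call the solution $V_s$. It suffices to prove that $\limsup_{s\to\infty}\Gamma_s\le\Gamma$.

*Step 2.* For $i\le s$ we have $\Phi_i\ge\Phi_s$. By the choice of $O$, comparison outside $\Omega_i$ gives

$$V_s\le(1+s^{-1})\Phi_i+\max_{\Omega_i}V_s\qquad\text{in }O. \tag{3.7}$$

By Lemma 3.2, $\max_{\Omega_{i+1}}V_s\le\max_{\Omega_i}V_s+2C$ for $i<s$. So the function $\tilde V_s=V_s-\max_{\Omega_0}V_s$ is at most $2Ci$ on $\Omega_i$.

Given $z$, use (3.7) with $i=\lceil|z|\rceil+1$, for which $g_i(z)\le0$. By the compactness property, any sequence $s\to\infty$ has a subsequence along which $\Gamma_s\to\Gamma_\infty$ and $\tilde V_s\to V$ locally in $C^2$. The limit satisfies, on $\mathbb R^n$,

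$$\mathcal GV=\Gamma_\infty,\qquad V\le\Big(1+\sum_je^{-\theta p_j\cdot z}\Big)^{1/\theta}+C(1+|z|).$$

Consequently, for each $\eta'>0$ the function $J=V-(1+\eta')\psi$ satisfies

$$J\le C(\eta')\,(\psi_{(2)}+1+|z|),\qquad\mathcal G_\beta J\ge\Gamma_\infty-(1+\eta')r. \tag{3.8}$$

*Step 3.* Let $\mu$ be admissible, with finite cost. Let $\mu_1$ be its first marginal and $\bar\beta(z)$ the conditional mean of $\beta$ given $z$. Let $X$ be the diffusion in $\mathbb R^n$ with unit noise, initial law $\mu_1$, and drift $\bar\beta$ evaluated at the projection of $X$ on $E$.

For a nondegenerate diffusion with bounded drift, an infinitesimally invariant probability measure is invariant and ergodic [ABG, §2.6]. So the projection of $X$ is stationary and ergodic. Since $\int\beta\,d\mu=0$, we have $\mathbb E|X_t-X_0|=o(t)$. By (3.3), $\mathbb E\psi_{(2)}(X_t)$ is finite and independent of $t$.

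Let $L\subset E$ be compact. Since $r$ is nonnegative and affine in $\beta$, Itô's formula and (3.8) give

$$\Gamma_\infty\,\mu_1(L)\,t-(1+\eta')\,t\int r\,d\mu\ \le\ \mathbb E\big[1_L(X_0)\,(J(X_t)-J(X_0))\big]\ \le\ o(t).$$

The localization in Itô's formula can be removed because $J$ is bounded above by an exponential and the drift is bounded. Now let $t\to\infty$, $L\uparrow E$ and $\eta'\to0$. We obtain $\Gamma_\infty\le\int r\,d\mu$, and hence $\Gamma_\infty\le\Gamma$. ∎

## 4. Global Barriers

We first choose a neighborhood of the curves $\gamma_j$. Near a common point other than $x_0$, two of these curves would solve the same differential equation. They would then coincide, contrary to $p_i\ne p_j$. So they meet only at $x_0$.

Near $x_0$ we also have $W_j<W_i$ on $\gamma_j\setminus\{x_0\}$, for $1\le i\ne j$. Otherwise $W_i-W_j$ would have a local minimum there, and the gradients would agree.

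We have $\hat d=d$ near each point of $\gamma_j\setminus\{x_0\}$. To see this, follow $-Z_j$ for a short time, join $\gamma_j$, and follow it back to $x_0$. Using the segment from $x$ to $x_0$, we also have

$$\hat d(x)\ge\min\{d(x),\,\Lambda-C|x-x_0|^2\}\qquad\text{near }x_0 . \tag{4.1}$$

Write $B_\rho$ for the open ball of radius $\rho$ about $x_0$, and take $\rho$ small. Choose thin neighborhoods $N_j$ of $\gamma_j$, open in $\bar D$, such that:

- the sets $\bar N_j\setminus B_\rho$ are disjoint, and $\hat d=d=W_j$ on them;
- on the part of $\bar N_j\setminus B_\rho$ in $\bar B_{2\rho}$, we have $W_j<W_i$ for $0\le i\le k$, $i\ne j$.

Let $N=B_\rho\cup\bigcup_jN_j$, and let $\partial'N$ be its boundary relative to $\bar D$. Choose $r_1$ so small that each $\chi_j$ is positive on $\partial'N$, where it is defined.

On $\bar N_j\setminus B_\rho$ put $W^\pm=W_j\mp\kappa\chi_j$. On $\bar B_\rho$ put

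$$W^-=\min_{j\ge1}(W_j+\kappa\chi_j),\qquad W^+=\min\Big\{W_0,\ \min_{j\ge1}(W_j-\kappa\chi_j)\Big\}.$$

For small $\kappa$ the two definitions agree where both apply. By (4.1),

$$W^+<\hat d\le d<W^-\qquad\text{on }\partial'N. \tag{4.2}$$

The $\chi_j$ vanish near $x_0$, and $d<\Lambda$ away from $x_0$. We may therefore also assume that $W^-<\Lambda$ on $\bar N\setminus\{x_0\}$.

Let $\Psi_j^\pm$ be the functions of Lemma 2.3. Suppose that $v$ is given on $B_{2\rho}$, and that $v/\Psi_j^\pm-1$ is exponentially small in $C^2$ on $N_j\cap(B_{2\rho}\setminus B_\rho)$ for each $j$. Take a cutoff $\varrho\in C_c^\infty(B_{2\rho})$ equal to $1$ near $\bar B_\rho$. The *continuation* of $v$ to $N$ is the function equal to $v$ on $B_\rho$ and to $\varrho v+(1-\varrho)\Psi_j^\pm$ on $N_j\setminus B_\rho$. On the latter set it satisfies the inequality of Lemma 2.3, with $\eta/4$ in place of $\eta/2$.

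In both lemmas below, the weight in $\Psi_j^\pm$ equals a constant $\bar\omega_j$ on $B_{2\rho}$, once $\rho$ is small. Put

$$\bar\omega=\prod_j\bar\omega_j^{\alpha_j},\qquad m=\prod_j\Psi_j^\pm(x_0)^{\alpha_j}.$$

Then

$$\Gamma m/\varepsilon=(1+O(\eta))\,\bar\omega\lambda_\varepsilon . \tag{4.3}$$

By part 2 of (B), the map $z\mapsto(p_j\cdot z)_j$ is an isomorphism of $E$ onto the hyperplane $\{a\in\mathbb R^k:\sum\alpha_ja_j=0\}$. Below, $\eta$ is small and $C_0$ denotes constants independent of $\eta$ and $\varepsilon$.

**Lemma 4.1.** *Let $T'>0$ and $x'\in D$. Let $\omega_j$ be smooth positive functions, equal to $1$ on $[0,\infty)$ and to $\bar\omega_j$ on a neighborhood of $(-\infty,T'-T_j]$. There are $R_1$, independent of $\varepsilon$, and a continuous function $\bar v\ge0$ on $\bar D\times[0,T']$ such that*

$$\mathcal L\bar v-\bar v_T\le(1+C_0\eta)\,\bar\omega\lambda_\varepsilon\ \text{ in }D,\qquad\mathcal L\bar v-\bar v_T\le0\ \text{ outside }B_{R_1\varepsilon}.$$

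*Moreover $\bar v\ge1$ on $\partial D$, $\bar v(x',\cdot)\to0$, and $\bar v=O(\varepsilon\lambda_\varepsilon)$ for $|x-x_0|=O(\varepsilon)$. If all $\omega_j\equiv1$, then $\bar v$ does not depend on $T$.*

*Proof.* There is $z_*\in E$ such that, in the variable $z$ defined by $x=x_0+\varepsilon(z+z_*)$, we have $\Psi_j^+/m\to e^{-p_j\cdot z}$ locally in $C^1$. Take $s,O,V$ from Lemma 3.4. On $B_{2\rho}$ put

$$\Psi_0^+=me^{g_s(z)},\qquad\Psi=\Big(\sum_{j=0}^k(\Psi_j^+)^\theta\Big)^{1/\theta}.$$

Then $\Psi/m\to\Phi_s$ locally in $C^1$. In the notation of (3.4), we have $|P_j-p_j|\le\delta_0$ on $B_{2\rho}$ for $j\ge1$, if $\rho$ and $\kappa$ are small.

We claim that $|\bar P|\ge\sigma/8$ for $z\notin\Omega_s$. For bounded $z$ this follows from Lemma 3.2. For large $z$, note that

$$|\log(\Psi_j^+/m)+P_j\cdot z|\le2\delta_0|z|+C\quad(0\le j\le k),\qquad\sum_{j\ge0}w_j\log(\Psi_j^+/m)\ge g_s-C .$$

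Hence $-\bar P\cdot z\ge\sigma|z|/2-C$, which proves the claim. By (3.4) and Lemmas 2.3, 3.1 and 3.2, we get $\mathcal L\Psi\le0$ for $z\notin\Omega_s$.

For $z\in O$, replace $\Psi$ by $\min\{\Psi,(1+\eta)mV(z)\}$. The minimum is the first entry near $\partial O$ and the second entry near $\Omega_s$. For the second entry,

$$\mathcal L[(1+\eta)mV]\le(1+\eta)\,\varepsilon^{-1}m\,[(1+\eta)\Gamma+o(1)].$$

Let $v$ be the continuation of the resulting function to $N$. Its exponential order away from $x_0$ is $e^{-W^+/\varepsilon}$.

Take $\hat W$ from Lemma 2.1(c). Choose $\delta<\hat d(x')$ so small that $W^+<\hat d-\delta$ on $\partial'N$. Then choose $r_0$ so small that $W^+>\Lambda-\delta/4$ on $\bar B_{r_0}$. Define

$$\bar v=\min\{v,e^{-\hat W/\varepsilon}\}+Cm\ \text{ in }N,\qquad\bar v=e^{-\hat W/\varepsilon}+Cm\ \text{ elsewhere},$$

with $C$ large enough that $\bar v\ge0$. The minimum equals $e^{-\hat W/\varepsilon}$ near $\partial'N$, and it equals $v$ on $\bar B_{r_0}$. Both entries are at least $1$ on $\partial D$. The assertions now follow from (4.3). ∎

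**Lemma 4.2.** *Let $\omega$ be smooth and positive on $\partial D$, and equal to a constant $\bar\omega_j$ near each $x_j$. There is a continuous function $\underline v\ge0$ on $\bar D$ such that*

$$\mathcal L\underline v\ge(1-C_0\eta)\,\bar\omega\lambda_\varepsilon\ \text{ in }D,\qquad\underline v\le\omega\ \text{ on }\partial D .$$

*If $\omega\equiv1$, there is also a function $v^\circ$, equal to $\sum_j\Psi_j^-$ on a fixed neighborhood of $x_0$, such that uniformly in $D$*

$$\underline v\le(1+o(1))\,v^\circ+o(\lambda_\varepsilon),\qquad v^\circ\le(1+o(1))\,q^\varepsilon(\cdot,\bar T). \tag{4.4}$$

*The time $\bar T$ does not depend on $\eta$ or $\varepsilon$.*

*Proof.* Take the $N_j$ so thin that $\omega=\bar\omega_j$ on $N_j\cap\partial D$, and use the constant weights $\bar\omega_j$. On $B_{2\rho}$ let $\Psi=\sum_j\Psi_j^-$ and $P_j=-\varepsilon\nabla\log\Psi_j^-$. Define $M(x)>0$ and $\zeta(x)\in E$ by

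$$\Psi_j^-=Me^{-p_j\cdot\zeta},\qquad j=1,\dots,k .$$

Thus $\Psi=M\psi(\zeta)$ and $M(x_0)=m$, and $\zeta(x_0)$ does not depend on $\varepsilon$. With $\varphi,\ell$ from Lemma 3.3, put

$$v=\Psi-\eta(m\Psi)^{1/2}+m\varphi(\zeta)+m\,\ell\cdot(x-x_0)/\varepsilon .$$

We first prove that

$$\liminf_{\varepsilon\to0}\ \min_{\bar B_\rho}\ \varepsilon m^{-1}\mathcal Lv\ge(1-2\eta)\Gamma. \tag{4.5}$$

Away from $x_0$, the last three terms of $v$ and their derivatives are exponentially smaller than $\Psi$, while $\mathcal L\Psi\ge\eta\Psi/2$. So it suffices to consider sequences $\varepsilon\to0$, $x\to x_0$, and $\beta\in K(x)$ converging to a point of $K_0$.

Along such a sequence, $\varepsilon\nabla\log M=-\sum\alpha_jP_j\to0$. The derivative of $\varepsilon\zeta$ tends to the orthogonal projection on $E$, and the second derivatives of $\varepsilon\zeta$ are bounded. By the inverse function theorem there is $\tilde x\in x+E$ with

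$$\zeta(\tilde x)=\zeta(x_0),\qquad|\tilde x-x|\le2\varepsilon|\zeta(x)-\zeta(x_0)|\le C|x-x_0| .$$

Then $M(\tilde x)/m=\Psi_j^-(\tilde x)/\Psi_j^-(x_0)$ for every $j$. Choosing $j$ with $W_j(\tilde x)=d(\tilde x)\le\Lambda$, we see that this ratio is at least $1-o(1)$. Hence

$$\log(M(x)/m)\ge-o(1)\,(1+|\zeta(x)|). \tag{4.6}$$

By (3.5) it follows that $\Psi/m\ge(1-o(1))e^{\sigma|\zeta|/2}$. From (2.2), Lemma 2.3 and the chain rule,

$$\begin{aligned}\frac\varepsilon m\mathcal L_\beta v\ \ge\ &(1-\eta)\frac Mm\sum_je^{-p_j\cdot\zeta}\,[h(x,P_j)-\beta\cdot P_j]\\&+\frac\eta8\Big(\frac\Psi m\Big)^{1/2}|\varepsilon\nabla\log\Psi|^2+\mathcal G_\beta\varphi(\zeta)+\ell\cdot\beta-o(1).\end{aligned}$$

The brackets are nonnegative, and $\varepsilon\nabla\log\Psi=\nabla\log\psi(\zeta)+o(1)$. If $|\zeta|\to\infty$, the second term tends to infinity. If $\zeta$ converges, (4.6) and (3.6) give the lower limit $(1-2\eta)\Gamma$. This proves (4.5).

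Next, $v=\Psi+o(1)(\Psi+\lambda_\varepsilon)$ uniformly on $\bar B_\rho$. Indeed, $m=O(\varepsilon\lambda_\varepsilon)$, and the linear term is $O(|x-x_0|\lambda_\varepsilon)$. After adding a constant of size $o(\lambda_\varepsilon)$, we may assume that $v\ge\varepsilon^{1/2}\lambda_\varepsilon$ on $\bar B_\rho$. Continue $v$ to $N$.

Take $\check W$ from Lemma 2.1(a), with $\delta$ so small that $\check W<W^-$ on $\partial'N$, $\check W<\Lambda$ outside $B_\rho$, and $\check W\le\Lambda+1$. Define

$$\underline v=\max\{v,e^{-\check W/\varepsilon}\}\ \text{ in }N,\qquad\underline v=e^{-\check W/\varepsilon}\ \text{ elsewhere}.$$

Wherever $\underline v=e^{-\check W/\varepsilon}$, this value is at least $\varepsilon^{1/2}\lambda_\varepsilon$. So $\mathcal Le^{-\check W/\varepsilon}\ge\delta_1\varepsilon^{-1/2}\lambda_\varepsilon$ there. On $N\setminus B_\rho$, $\mathcal Lv$ is exponentially larger than $\lambda_\varepsilon$. Together with (4.5) and (4.3), this proves the differential inequality. The boundary inequality holds because $\check W>0$ and $\Psi_j^-\le\bar\omega_j$ on $\partial D$.

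Finally let $\omega\equiv1$, and define $v^\circ$ in the same way as $\underline v$, with $\Psi$ in place of $v$. The first part of (4.4) follows from the estimate for $v-\Psi$. We have $\mathcal Lv^\circ\ge0$, and hence $v^\circ\le1$. On $B_\rho$, (2.2) gives

$$\varepsilon\Psi^{-1}\mathcal L\Psi\ge\big(c^2-\bar b\,|\varepsilon\nabla\log\Psi|\big)^+ .$$

The other pieces of $v^\circ$ have logarithmic gradient at least $c/\varepsilon$. So Lemma 2.2 applies, with $a$ depending only on $c$ and $\bar b$. Since $v^\circ\ge e^{-(\Lambda+1)/\varepsilon}$, the choice $\vartheta=\frac12$ gives the second part of (4.4) for any $\bar T>2(\Lambda+1)/a$. ∎

## 5. Main Results

We begin with the question raised in [FT].

**Theorem 5.1.** *Assume (A1). Then $I^*$ is the solution $d$ of (2.3), and*

$$I(x,T)=I^*(x)\qquad\text{for all }T>I^*(x)/(2c^2).$$

*Proof.* By [FT, Theorem 4.1], $I=-\lim\varepsilon\log q^\varepsilon$. Lemma 2.1(b) gives $I\ge d$. Apply Lemma 2.2 to $v=e^{-\check W/\varepsilon}$, with $a=2c^2$. It gives $q^\varepsilon(x,T)\ge(1-o(1))v(x)$ when $2c^2(1-\vartheta)T>\check W(x)$. Let $\vartheta$ and $\delta$ tend to $0$. ∎

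At strongly regular points the formula has the form known for uncontrolled processes [FJ].

**Theorem 5.2.** *Assume (A1) and (A2). If $\bar x$ is strongly regular and $T>I^*(\bar x)/(2c^2)$, then*

$$q^\varepsilon(\bar x,T)\sim A(\bar x)\,e^{-I^*(\bar x)/\varepsilon}.$$

*The optimal drift at $(\bar x,T)$ tends to $h_p(\bar x,\nabla I^*(\bar x))$.*

*Proof.* Take $G$ so small that $d=W$ on $G$, and take $\omega\equiv1$. Choose $r_1$ so that $\chi>0$ on the relative boundary of $G$. By Lemma 2.1(b), $q^\varepsilon\le\Psi^+$ on the parabolic boundary of $G\times[0,T+1]$, and hence inside.

For the lower bound, let $v=\max\{\Psi^-,e^{-\check W/\varepsilon}\}$ in $G$ and $v=e^{-\check W/\varepsilon}$ elsewhere, with $\delta$ small. Lemma 2.2 applies with $a=2c^2-O(\kappa)$. Taking $\kappa$ and $\vartheta$ small, and then letting $\eta\to0$, we obtain the formula uniformly near $(\bar x,T)$.

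It follows that $q^\varepsilon(\bar x+\varepsilon z,T+\varepsilon t)/q^\varepsilon(\bar x,T)\to e^{-\nabla d(\bar x)\cdot z}$. By interior parabolic estimates the gradients in $z$ converge as well. Since the optimal drift is $h_p(x,-\nabla q^\varepsilon)$, the last assertion follows. ∎

The next two theorems are the main ones. Recall $\lambda_\varepsilon$ and $T^*$ from (1.3).

**Theorem 5.3.** *Assume (A1), (A2) and (B). Then $\lambda_\varepsilon u^\varepsilon(x)\to1$ for every $x\in D$.*

*Moreover, take any controls and initial states, and suppose that the law of $\xi(\tau)$ converges weakly to $\Pi$ along a sequence $\varepsilon\to0$. Then along that sequence*

$$\limsup\lambda_\varepsilon\mathbb E\tau\le\prod_{j=1}^k\big(\Pi\{x_j\}/\alpha_j\big)^{\alpha_j}. \tag{5.1}$$

*In particular, if $\lambda_\varepsilon\mathbb E\tau\to1$, then the law of $\xi(\tau)$ tends to $\sum_j\alpha_j\delta_{x_j}$.*

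*Proof.* Take $\bar v$ from Lemma 4.1 with all $\omega_j\equiv1$, and let $\bar\lambda=(1+C_0\eta)\lambda_\varepsilon$. The function $1-\bar\lambda u^\varepsilon$ solves $\mathcal Lv=\bar\lambda$ with boundary values $1$. It is therefore at most $\bar v$. Since $\bar v(x)\to0$ and $\eta$ is arbitrary, $\liminf\lambda_\varepsilon u^\varepsilon(x)\ge1$.

Next compare $\underline v\ge0$ with the solution (2.1). For every control and initial state this gives

$$(1-C_0\eta)\,\bar\omega\,\lambda_\varepsilon\mathbb E\tau\le\mathbb E\,\omega(\xi(\tau)).$$

With $\omega\equiv1$ we get $\limsup\lambda_\varepsilon u^\varepsilon\le1$.

For general $\omega$, let $\varepsilon\to0$ and $\eta\to0$. Then let $\omega$ decrease to $\sum_j\bar\omega_j1_{\{x_j\}}$. We obtain

$$\limsup\lambda_\varepsilon\mathbb E\tau\le\sum_j\bar\omega_j\,\Pi\{x_j\}\Big/\prod_j\bar\omega_j^{\alpha_j}.$$

The infimum over the $\bar\omega_j>0$ is the right side of (5.1). By the inequality of arithmetic and geometric means, that side is less than $1$ unless $\Pi\{x_j\}=\alpha_j$ for all $j$. ∎

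**Theorem 5.4.** *Assume (A1), (A2) and (B).*

*(a) If $T^\varepsilon\to\infty$, then $q^\varepsilon(x_0,T^\varepsilon)\sim1-e^{-\lambda_\varepsilon T^\varepsilon}$. For every $x\in D$ and $t>0$, $q^\varepsilon(x,t/\lambda_\varepsilon)\to1-e^{-t}$.*

*(b) With $\bar T$ as in Lemma 4.2, for each fixed $T>0$,*

$$T-\bar T\le\liminf\frac{q^\varepsilon(x_0,T)}{\lambda_\varepsilon}\le\limsup\frac{q^\varepsilon(x_0,T)}{\lambda_\varepsilon}\le(T-T^*)^+ .$$

*(c) If (C) also holds, then $q^\varepsilon(x_0,T)/\lambda_\varepsilon\to(T-T^*)^+$ for each fixed $T>0$.*

*Proof.* Let $\bar v$ and $\underline v$ be the barriers with all weights equal to $1$. Put $\lambda^\pm=(1\pm C_0\eta)\lambda_\varepsilon$, with $C_0$ increased if necessary.

(a) The function $1-(1-\bar v)^+e^{-\lambda^+T}$ is a supersolution, because $\mathcal L\bar v\le0$ except where $\bar v=o(1)$. By (4.4), the function $v'=(1-\eta)\underline v-\eta\lambda_\varepsilon$ is at most $q^\varepsilon(\cdot,\bar T)$. Also $1-(1-v')e^{-\lambda^-(T-\bar T)}$ is a subsolution, at most $1$ on $\partial D$. Hence for $T\ge\bar T$

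$$1-(1+\eta\lambda_\varepsilon)e^{-\lambda^-(T-\bar T)}\le q^\varepsilon(x,T)\le\bar v(x)+1-e^{-\lambda^+T}.$$

Since $\bar v(x_0)=o(\lambda_\varepsilon)$, $\bar v(x)\to0$, and $\eta$ is arbitrary, this gives (a). It also gives the lower bound in (b).

(b) Let $0<T'<T^*$. For an index $j$ with $T_j=T^*$, the constant $\bar\omega_j$ in Lemma 4.1 can be made as small as we please. The corresponding barrier, plus $\bar\omega\lambda^+T$, dominates $q^\varepsilon$ for $T\le T'$. Therefore $q^\varepsilon=o(\lambda_\varepsilon)$ for $|x-x_0|=O(\varepsilon)$ and $T\le T'$.

Now return to the stationary barrier $\bar v$. Comparison outside $B_{R_1\varepsilon}$ gives $q^\varepsilon(\cdot,T')\le\bar v+o(\lambda_\varepsilon)$. Comparison in $D$ then gives

$$q^\varepsilon(\cdot,T)\le\bar v+o(\lambda_\varepsilon)+\lambda^+(T-T')^+ .$$

Evaluate at $x_0$, and let $T'\uparrow T^*$ and $\eta\to0$.

(c) Completing the square shows that (C) is equivalent to

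$$H(x,p)\le Z_j(x)\cdot(p-\nabla W_j(x))\qquad\text{for all }p .$$

Take $G_j$ so small that this holds on $G_j$ and the sets $G_j\cap\partial D$ are disjoint. Take $\chi_j$ positive on the relative boundary of $G_j$. Put

$$\Theta_j=\chi_j+e^{S_j}\big[(S_j-T+\eta)^+\big]^4,\qquad U_j=W_j+L\Theta_j-\varepsilon(\log A_j-\eta S_j).$$

We have $Z_j\cdot\nabla\Theta_j-\partial_T\Theta_j\le-\Theta_j$ and $|\Delta\Theta_j|\le C\Theta_j^{1/2}$. So for any fixed $L>0$,

$$\mathcal HU_j\le-L\Theta_j-\varepsilon\eta+C\varepsilon\Theta_j^{1/2}+C\varepsilon^2\le0 .$$

Choose $L$ so large that $U_j>2\Lambda$ at $T=0$ and on the relative boundary of $G_j$. Then

$$\sum_j\big(e^{-U_j/\varepsilon}-e^{-2\Lambda/\varepsilon}\big)^+,$$

with each term extended by zero, is locally a maximum of sums of smooth subsolutions. It vanishes at $T=0$ and is at most $1$ on $\partial D$. Hence it is at most $q^\varepsilon$.

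Put $T'=T^*+2\eta$. On a small fixed ball $B'$ about $x_0$, all the $\Theta_j$ vanish for $T\ge T'$. There we obtain

$$q^\varepsilon\ge(1-o(1))\sum_j\Psi_j^-=(1-o(1))\,v^\circ .$$

On $\partial B'$, $v^\circ$ is exponentially larger than $\lambda_\varepsilon$. By the first part of (4.4), the subsolution $v'+\lambda^-(T-T')$ is therefore at most $q^\varepsilon$ on the parabolic boundary of $B'\times[T',T'']$, for any fixed $T''$. It follows that

$$q^\varepsilon(x_0,T)\ge\lambda^-(T-T')-\eta\lambda_\varepsilon .$$

Letting $\eta\to0$ and using (b), we obtain (c). ∎

It remains to show that the hypotheses describe the typical situation in a natural class.

**Theorem 5.5.** *Assume (A1) and (A2), and suppose that the sets $\{F(x,\cdot)\le1\}$ are convex with positively curved boundaries. Then (B) holds for the regions given by a residual set of smooth embeddings of $\partial D$ near the inclusion.*

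*These assumptions hold for $b=f(x)+y$, $|y|\le1$, if $f$ is smooth and Lipschitz with $\sup|f|<1/2$. In that case (C) holds too.*

*Proof.* We use the following facts about the convex case [LN], [CS].

- The function $d$ is the distance to $\partial D$ in a Finsler metric.
- The minimizing geodesics are characteristics which meet $\partial D$ normally, and $d$ is smooth near all their points except possibly the initial one.
- The superdifferential of $d$ at $x$ is the convex hull of the initial covectors of the minimizing geodesics from $x$.
- If $x$ is not conjugate to $\partial D$ along a minimizing geodesic, the method of characteristics makes that geodesic a regular characteristic.

At a maximum point $x_0$, Carathéodory's theorem therefore gives minimizing geodesics whose covectors $p_1,\dots,p_k$ satisfy part 2 of (B). Then (B) holds unless one of the following occurs:

1. There is a further minimizing geodesic from $x_0$.
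2. The point $x_0$ is conjugate to $\partial D$ along one of the $k$ geodesics.
3. There is a second maximum point.

The configurations $(x_0,\Lambda,p_1,\dots,p_k)$ depend smoothly on

$$n+1+(k-1)(n-1)+(k-2)=kn$$

parameters. Each determines $k$ geodesics of length $\Lambda$, and hence $k$ end points with prescribed tangent planes. For $\partial D$ to pass through a given point with a given tangent plane imposes $n$ conditions.

Case 1 adds $n-1$ parameters and $n$ conditions. Case 2 adds a nontrivial algebraic condition on a second fundamental form. In case 3, two configurations share the parameter $\Lambda$. In all cases the end points are distinct, since a normal geodesic is determined by its end point and its length.

Thus in each case the conditions outnumber the parameters. By the multijet transversality theorem [GG, Chap. II], whose proof through Sard's theorem applies to such parametrized families, a residual set of embeddings avoids all three.

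Now let $b=f+y$, so that $h=f\cdot p+|p|$. Assumptions (A1) and (A2) are clear. On $\{F=1\}$ we have $|p|=2(1+f\cdot p/|p|)>1$. Hence $H_{pp}$ is negative definite there, which gives the curvature assumption. Finally $H_p=f-(|p|-1)p/|p|$, so $|b-H_p|\le|p|$. This is (C). ∎

**Example.** Let $b=y$, $|y|\le1$, and let $D$ be the ellipsoid centered at $0$ with semiaxes $a_1<a_2\le\dots\le a_n$. Then $d=2\operatorname{dist}(\cdot,\partial D)$, and (B) and (C) hold with $k=2$ and $T^*=a_1$. The principal curvatures at the two exit points are $a_1/a_i^2$, so (2.4) gives

$$A_j(0)=\prod_{i\ge2}(1-a_1^2/a_i^2)^{-1}.$$

Here $E$ is a line and $\Gamma=2$. Indeed, $V=e^{2|z|}-2|z|$ satisfies $\mathcal GV=2$, and $V-\psi$ has bounded first and second derivatives. So every admissible measure has cost at least $2$. Equality holds for $\beta=-\operatorname{sign}z$ with density $e^{-2|z|}$. Therefore, for $T>a_1$,

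$$q^\varepsilon(0,T)\sim\frac{2(T-a_1)}{\varepsilon}\prod_{i=2}^n\Big(1-\frac{a_1^2}{a_i^2}\Big)^{-1}e^{-2a_1/\varepsilon}.$$

**Concluding remarks.** Assumption (A1) cannot simply be omitted from Theorem 5.1. For $b\equiv0$ one has $I=\operatorname{dist}(x,\partial D)^2/2T$, which never reaches its limit.

Nor can (B) be omitted from Theorem 5.3. Suppose that $b=y$, $|y|\le1$, and that $D$ is a ball of radius $a$ about $0$. Integration of the radial equation shows that $u^\varepsilon(0)$ has order $\varepsilon^ne^{2a/\varepsilon}$.

We have not determined the fixed-horizon limit at $x_0$ when (C) fails. Finite control sets in dimension greater than one violate (A2), and for them we prove only Theorem 5.1.
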